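# When Can a Synthesis Engine Reuse a Classifier? A Classification of Sample Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample spaces for which the learner of a synthesis engine can be built from an off-the-shelf classifier. For samples that consist of constraints from a finite language Γ over finitely many output values, there are three exact boundaries. Classifiers that need correct labels can be reused if and only if the constraints are labelled examples in disguise. Noise-tolerant classifiers yield convergence at polynomial cost if and only if Γ has finite duality. They yield arbitrarily small error if and only if Γ has symmetric polymorphisms of all arities. Beyond each boundary the cost is exponential, whatever the teacher does. Unless the polynomial hierarchy collapses, finite duality is also the exact boundary for arbitrary polynomial-time synthesis algorithms with a SAT solver.

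## 1 Introduction

Many synthesis engines pair a teacher, who knows the specification, with a learner, who sees only samples of it. Löding, Madhusudan and Neider [20] formalized such engines as *abstract learning frameworks* (ALFs). They argued that the choice of sample space may be crucial, that learners can be implemented by passive machine-learning algorithms, and that a general theory should promote the reuse of learners.

There is an obstacle to such reuse. A classifier expects examples of the form "the output on $x$ is $a$". A specification usually has many solutions, and its samples only relate outputs to each other. An implication counterexample [13], for instance, says that if $x$ is in the invariant then so is $y$. Decision-tree learning was therefore redesigned for implications [14], and again for Horn clauses [10]. Feldman et al. [11] proved that implications can be harder to learn from than labels. To our knowledge, no earlier result tells which sample spaces allow a classifier to be used unchanged.

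The goal of this paper is to answer this question for every sample space given by a finite constraint language Γ over a finite set of outputs. We distinguish *consistent* classifiers, which work only on correct labels, from *η-tolerant* classifiers, which come within η of the best hypothesis on arbitrary labels. Our main result is the following classification.

| Classifier | Goal | Possible at polynomial cost if and only if |
|---|---|---|
| tolerant | violate few constraints | Γ has symmetric polymorphisms of all arities (Theorem 1) |
| tolerant | violate no constraint | Γ has finite duality (Theorem 2) |
| consistent | either goal | Γ is label-like (Theorem 3) |

The positive results hold for every hypothesis class, and they only reweight examples and combine the answers by voting. The negative results are exponential and unconditional. They hold even if the teacher cooperates and has unlimited computing power, which matters because in synthesis the teacher is ours to design.

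For invariants, an η-tolerant classifier gives a learner for implication samples with error $\Theta(\eta)$. For Horn samples the optimal error is $\Theta(1/\log(1/\eta))$. For constraints $g(x)\ne g(y)$, the error stays above a constant.

**Beyond black boxes:** Bshouty et al. [4] showed that a single target circuit can be learned from counterexamples in randomized polynomial time with a SAT solver. We determine how far this extends to sets of targets. It extends when Γ has finite duality, and synthesis is $\Sigma_2^p$-hard for every other Γ (Theorem 4). We also show, under a standard assumption, that no efficient algorithm learns a single linear inequality from implication samples (Theorem 5).

The first two conditions in the table come from constraint satisfaction. Symmetric polymorphisms govern linear programming relaxations [18] and distributed solvability [5]. Finite duality governs first-order definability [19] and decidability on automatic structures [7]. We credit the techniques taken from this literature where we use them.

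## 2 Learning Frameworks with Classifiers

Fix a finite set $D$ of at least two output values and a finite set Γ of nonempty relations $R\subseteq D^k$. Shorter relations are padded with unconstrained positions. Let $K=|D|^k$. Hidden constants depend only on Γ, and $\log$ is binary.

A *constraint* over a set $V$ is an expression $C=(R;v_1,\dots,v_k)$ with $R\in\Gamma$ and $v_i\in V$. A map $g\colon V\to D$ *satisfies* it if $(g(v_1),\dots,g(v_k))\in R$. An *instance* is a finite list of constraints.

**Definition 1 (The framework of Γ).** Let $X=\{0,1\}^n$. Concepts and hypotheses are maps $X\to D$. Samples are sets of constraints over $X$, joined by union. A concept is consistent with a sample if it satisfies all its constraints. A *specification* is a probability distribution μ on constraints. The *error* of $g$ is the probability that it violates a constraint drawn from μ, and the targets are the concepts of error 0. A class $H\subseteq D^X$ *realizes* μ if it contains a target.

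The class $H$ is the one for which a classifier is available. The synthesized function may lie outside $H$.

**Definition 2 (Classifier).** A *labelled sample* is a distribution ν on $X\times D$. Let $\mathrm{mis}_\nu(g)=\Pr_{(x,a)\sim\nu}[g(x)\ne a]$. A *classifier of size $b$* is a map $L$ from labelled samples to $D^X$ with at most $2^b$ possible answers. It is

- *consistent* for $H$ if $\mathrm{mis}_\nu(L(\nu))=0$ whenever $\mathrm{mis}_\nu(h)=0$ for some $h\in H$;
- *η-tolerant* for $H$ if $\mathrm{mis}_\nu(L(\nu))\le\min_{h\in H}\mathrm{mis}_\nu(h)+\eta$ for all ν.

For example, a polynomial-time agnostic PAC learner, run on draws from ν, is an η-tolerant classifier of polynomial size, up to a failure probability that repetition makes negligible.

**Definition 3 (Engine).** An *engine* consists of two randomized procedures that are given $n$ and $b$. The *teacher* knows μ and has no access to $H$ or $L$. The *learner* may call $L$ and may send arbitrary messages to the teacher, and has no other source of information. Each reply of the teacher is empty or is one constraint from the support of μ. Finally the learner outputs a hypothesis. The *cost* is the number of calls and replies.

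Such a teacher is honest in the sense of [20], but she may keep state and toss coins.

**Definition 4 (Reuse).** Γ *admits reuse of tolerant classifiers with error ε* if there are an engine and a polynomial $P$ with the following property. Whenever $H$ realizes μ and $L$ is a $1/P(n)$-tolerant classifier for $H$ of size $b$, the engine has cost at most $P(n+b)$, and its output has error at most ε with probability at least $2/3$.

Reuse is *approximate* if this holds for every $\varepsilon>0$, and *exact* if it holds for $\varepsilon=0$. Reuse of consistent classifiers is defined likewise.

**Definition 5.** The language Γ

- is *symmetric* if for every $N$ it has a symmetric polymorphism of arity $N$. A polymorphism is a map $D^N\to D$ that, applied coordinatewise, preserves every $R\in\Gamma$. It is symmetric if it ignores the order of its arguments;
- has *finite duality* if, for some $t$, every unsatisfiable instance contains an unsatisfiable set of at most $t$ constraints;
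- is *label-like* if some map $e\colon D\to D$ sends $Q_1^R\times\dots\times Q_k^R$ into $R$ for every $R\in\Gamma$. Here $Q_i^R=\{a\}$ if all tuples of $R$ have $a$ in position $i$, in which case the position is *forced*. Otherwise $Q_i^R=D$.

*Fractional hypotheses.* Let Δ be the set of distributions on $D$, and let $\Delta_N$ consist of those whose probabilities are multiples of $1/N$. The *defect* of $p\colon V\to\Delta$ on $C=(R;v_1,\dots,v_k)$ is
$$\delta_C(p)=\min_\lambda\max_i \mathrm{TV}(\lambda_i,p(v_i)),$$
where λ ranges over distributions on $R$, $\lambda_i$ is its $i$-th marginal, and TV is total variation distance.

The *average* of $g_1,\dots,g_T$ maps $v$ to the empirical distribution of $g_1(v),\dots,g_T(v)$. If at most $\delta T$ of these maps violate $C$, their average has defect at most δ: replace the violating tuples by arbitrary tuples of $R$.

## 3 Reuse of Classifiers

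We begin with a construction that gives all three lower bounds, and then treat the three boundaries in turn.

### Hiding a solution

Let $J$ be an unsatisfiable instance with $r$ constraints on a set $V$ of at most $kr$ variables. Suppose we are given a distribution $\lambda_C$ on the relation of each constraint $C$, and a map $p\colon V\to\Delta$. We build a satisfiable specification that resembles $J$. Yoshida [22] used random lifts of this kind against constant-time algorithms.

Partition $X$ into blocks $X_v$, $v\in V$, of nearly equal size, and write $\beta(x)=v$ for $x\in X_v$. Draw a list Φ of $M=\lfloor2^{n/3}\rfloor$ independent *copies*. To draw a copy, choose $C=(R;v_1,\dots,v_k)$ uniformly from $J$ and replace each $v_i$ by an independent uniform point of $X_{v_i}$. Let μ be uniform on Φ.

If all $kM$ points are distinct, call Φ *collision-free* and draw $h\colon X\to D$ as follows. On each copy of $C$, its values are a tuple drawn from $\lambda_C$. At every other point $x$, its value is drawn from $p(\beta(x))$. All draws are independent. Thus $X$ splits into independent *groups* of at most $k$ points, and $H=\{h\}$ realizes μ.

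Finally, fix a *default* classifier $L_0$ that depends neither on Φ nor on $h$. Let $L(\nu)=L_0(\nu)$ if this answer meets the required guarantee for $H$, and $L(\nu)=h$ otherwise. Then $L$ always meets the guarantee and has at most one more possible answer than $L_0$.

**Lemma 1.** *Let $n$ be large and $r\le2^{n/20}$. Suppose that $\Pr_h[L(\nu)\ne L_0(\nu)]\le e^{-n}$ for every collision-free Φ and every fixed ν. Then every engine of cost at most $2^{n/20}$ has, for some outcome $(\Phi,h)$, error at least $1/(2Kr)$ with probability at least $1/2$.*

*Proof.* A collision has probability $O(M^2r/2^n)=o(1)$. Let $q=2^{n/20}$. The *ideal run* uses $L_0$ in place of $L$ and is stopped if its cost would exceed $q$. It depends only on Φ and the coins. Hence the real run coincides with it, except with probability $qe^{-n}$.

Fix any $g\colon X\to D$. Its most frequent values on the blocks form an assignment to $V$, which violates some constraint of $J$. So $g$ violates a random copy with probability at least $1/(Kr)$. By Chernoff's bound, its error is below $1/(2Kr)$ with probability at most $\exp(-M/(8Kr))$.

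Once the learner's coins are fixed, the output of the ideal run is determined by the teacher's replies. It therefore lies in a set of $2^{O(nq)}$ functions that does not depend on Φ. Since $nq=o(M/r)$, with probability $1-o(1)$ all these functions have error at least $1/(2Kr)$. Averaging over $(\Phi,h)$ proves the claim. ∎

**Lemma 2.** *Let $n$ be large and $0<\eta\le1$. Suppose that some unsatisfiable instance with $r\le 2^{n/20}$ constraints admits a map $p$ with all defects at most $\eta/2$. Then every engine of cost at most $2^{n/20}$ has error at least $1/(2Kr)$ with probability at least $1/2$, for some realized specification and some η-tolerant classifier of size $O(r+n^2/\eta^2)$.*

*Proof.* Let $\lambda_C$ attain the defect, and let $\theta=\eta^2/(2kn)$. Given ν, call a point *heavy* if its weight is at least θ, and *light* otherwise. The default gives each heavy point its most likely label. To all light points of a block it gives the label of greatest total weight on those points. There are at most $|D|^{|V|}(2^n|D|+1)^{1/\theta}$ such answers, which gives the size bound.

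Call the weight of correctly labelled examples the *score*. On heavy points the default scores at least as much as $h$. On light points it scores at least the expected score of labelling each $x$ according to $p(\beta(x))$. The distribution of $h(x)$ is within $\eta/2$ of $p(\beta(x))$. Hence the expected score of $h$ on light points exceeds that of the default by at most $\eta/2$.

This score of $h$ is a sum of independent terms, one for each group. Their ranges have length at most $k\theta$ each and at most 1 in total. By Hoeffding's inequality, it exceeds its expectation by $\eta/2$ with probability at most $\exp(-\eta^2/(2k\theta))=e^{-n}$. Lemma 1 applies. ∎

### Approximate synthesis

Lemma 2 shows that fractional solutions can deceive an engine. Conversely, a tolerant classifier can always produce one. We use projected gradient updates [23], with the classifier as an optimization oracle as in [1].

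**Lemma 3.** *Given $m$ constraints satisfied by some $h\in H$, one can find, with $T=\lceil1/\eta^2\rceil$ calls to an η-tolerant classifier for $H$, answers $g_1,\dots,g_T$ whose average has mean defect at most $3k|D|\eta$.*

*Proof.* Write the constraints as $(R_j;x_{j1},\dots,x_{jk})$. Consider vectors indexed by triples $(j,i,a)$ with $a\in D$, with the inner product $\langle z,z'\rangle=\frac1{mk}\sum z_{jia}z'_{jia}$. Encode a choice of one tuple for each $j$ by its indicator vector, which has norm 1. Let $u(g)$ encode the tuples of values of $g$.

Start with $z_1=0$. In step $t$, call the classifier on the sample in which $(x_{ji},a)$ has weight proportional to $2-z_t(j,i,a)$, adding the weights of repeated examples. Let $g_t$ be the answer. The score of any $g$ is $(2-\langle z_t,u(g)\rangle)/W$ for a normalizing factor $W\le2|D|$. Therefore
$$\langle z_t,u(g_t)\rangle\le\langle z_t,u(h)\rangle+2|D|\eta .$$

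Let $y_t$ encode tuples from $R_1,\dots,R_m$ that maximize $\langle z_t,y_t\rangle$, and put $d_t=u(g_t)-y_t$. Then $\langle z_t,d_t\rangle\le2|D|\eta$ and $\|d_t\|^2\le2$. Obtain $z_{t+1}$ by clipping the coordinates of $z_t+\eta d_t$ to $[0,1]$. Every $z$ with coordinates in $[0,1]$ satisfies
$$\|z_{t+1}-z\|^2\le\|z_t-z\|^2+2\eta\langle z_t-z,d_t\rangle+2\eta^2 .$$
Summing over $t$ and using $\|z\|^2\le|D|$ gives
$$\frac1T\sum_t\langle z,d_t\rangle\le2|D|\eta+\frac{|D|}{2\eta T}+\eta\le3|D|\eta .$$

Let $z$ indicate the positive coordinates of $\sum_td_t$. The left side is then the mean, over $(j,i)$, of the distance between the average at $x_{ji}$ and the $i$-th marginal of the tuples chosen from $R_j$. Bounding a maximum over $i$ by the sum finishes the proof. ∎

It remains to round fractional hypotheses. Such rounding was developed in [8, 18] for languages of width 1. We need it for all symmetric languages, and include a proof based on the method of Barto and Kozik [2].

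Consider a finite graph with a nonempty set $P_u$ at each node $u$. Each edge $uu'$ carries a relation that projects onto $P_u$ and onto $P_{u'}$. For $A\subseteq P_u$ and a walk $w$ from $u$, let $A+w$ be the image of $A$ under the relations along $w$. We write $+$ also for concatenation, $jw$ for repetition, and $-w$ for the reversed walk. Note that $A\subseteq A+w-w$. The system is a *weak Prague instance* if, for all $A\subseteq P_u$ and all closed walks $w,w'$ at $u$,

- (P2) $A+w=A$ implies $A-w=A$;
- (P3) $A+w+w'=A$ implies $A+w=A$.

By [2, Theorem 5.5], a weak Prague instance over a language of bounded width has a solution. By [2, Section 3.2 and Theorem 3.7], a language has bounded width unless its core, with constants added, pp-interprets linear equations over a nontrivial finite abelian group $G$.

Symmetric languages thus have bounded width. Indeed, symmetry passes to the core with constants and to its interpretations. Equations over $G$ have no symmetric polymorphism of arity $|G|$, as it would be an idempotent map of the form $\varphi(x_1)+\dots+\varphi(x_{|G|})$.

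The following closure argument is also due to Barto and Kozik.

**Lemma 4.** *Let Γ be symmetric, and take a weak Prague instance with all $P_u\subseteq D^k$. After closing its sets and relations under the polymorphisms of Γ, acting coordinatewise, it has a solution.*

*Proof.* It suffices to show that the closure is a weak Prague instance. We claim that (P2) and (P3) together are equivalent to the following two statements, each for all sufficiently large $j$.

1. For $a\in P_u$ and closed walks $w,w'$ at $u$, we have $a\in\{a\}+j(w+w')+w$.
2. If a step $e$ from $u$ to $u'$ relates $a$ to $a'$, and $w$ leads from $u'$ to $u$, then $a\in\{a'\}+w+j(e+w)$.

Both statements survive closure, since a polymorphism can be applied to the witnessing sequences.

Assume (P2) and (P3). For a closed walk $z$, the sequence $A+jz$ is eventually periodic. By (P3) it is eventually equal to a constant set $A^*$. By (P2), $A^*-z=A^*$, so $A\subseteq A+jz-jz=A^*$. For statement 1, take $A=\{a\}$ and $z=w+w'$, and note that $A^*+w=A^*$. For statement 2, take $A=\{a'\}+w$ and $z=e+w$. Then $a\in A-z\subseteq A^*$.

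Conversely, let $A+w+w'=A$. Statement 1 gives $A\subseteq A+w$, and with the roles of $w,w'$ exchanged it gives $A+w\subseteq A$. This is (P3). Now let $A+w=A$, and let $B$ and $B+e$ be consecutive sets along $w$. Statement 2, applied to the rest of the cycle, gives $B+e-e\subseteq B$. So reversing any step restores the previous set, which gives (P2). ∎

**Lemma 5.** *Let Γ be symmetric and $\ell\ge1$ an integer. If $p$ has mean defect at most $2^{-\ell}$ on an instance, then some assignment violates at most a fraction $6kK2^{|D|}/\ell$ of its constraints.*

*Proof.* Regard both variables and constraints as nodes. A variable $v$ carries the distribution $\lambda_v=p(v)$, and a constraint $C$ carries a distribution $\lambda_C$ attaining its defect. For each position $i$, an edge joins $C$ to $v_i$ and carries the projection π onto that position.

*Discarding constraints.* Choose $j$ uniformly from $\{1,\dots,\ell\}$, put $\tau=2^{-j}/K$, and choose σ uniformly from $[0,\tau)$. Let $P_u$ be the nonempty set of elements of $\lambda_u$-mass at least τ. The *level* of $A\subseteq P_u$ is $\lfloor(\lambda_u(A)+\sigma)/\tau\rfloor$. The empty set has level 0, and levels increase strictly under proper inclusion.

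Keep $C$ if, for each of its edges $Cv$ and each $A\subseteq D$, the sets $A\cap P_v$ and $\pi^{-1}(A)\cap P_C$ have equal levels. Their masses differ by at most $\delta_C(p)$ plus the masses of the elements outside $P_v$ and $P_C$. There are at most $2K$ such elements. Given τ, the levels differ with probability at most this difference divided by τ.

Summing geometric series gives $\mathbb E[1/\tau]\le2^{\ell+1}K/\ell$, and $\mathbb E[(\xi/\tau)\mathbf 1_{\xi<\tau}]\le2/\ell$ for any fixed mass ξ. Hence $C$ is discarded with probability at most
$$k2^{|D|}\bigl(2^{\ell+1}K\delta_C(p)+4K\bigr)/\ell .$$
Fix τ and σ so that at most a fraction $6kK2^{|D|}/\ell$ is discarded. We show that the kept constraints are satisfiable, ignoring variables that occur in none of them.

Taking singletons for $A$ shows that π maps $P_C$ onto $P_v$. From now on, preimages are taken within $P_C$. A step $A\mapsto\pi^{-1}(A)$ preserves the level. A step $B\mapsto\pi(B)$ raises the level unless $B=\pi^{-1}(\pi(B))$, in which case it is the reverse of a step of the first kind.

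*Passing to a cover.* Identify each $a\in D$ with the constant tuple in $D^k$. Let Ω be the group of permutations of the power set of $D^k$. As in M. Hall's construction [16], extend for each edge $e=Cv$ the injection $A\mapsto\pi^{-1}(A)$, $A\subseteq P_v$, to some $\rho_e\in\Omega$.

Form a graph with nodes $(u,\omega)$ for $\omega\in\Omega$, carrying the sets $P_u$. Join $(v,\omega)$ to $(C,\rho_e\omega)$ by the relation π. Two edges with the same endpoints have the same $\rho_e$, hence the same relation, and we merge them.

Suppose that a closed walk returns a set to itself. Then every step preserves the level and is undone by its reverse, which gives (P2). Such a step also preserves $\omega^{-1}(A)$, where $(u,\omega)$ is the current node and $A$ the current set. So the set is the same whenever the walk revisits a node, which gives (P3).

Lemma 4 now provides values $\alpha(v,\omega)\in D$ and tuples $\alpha(C,\omega)$ in the relation of $C$, such that $\alpha(C,\rho_e\omega)$ has $\alpha(v,\omega)$ in the position of $e$.

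*Returning to the instance.* Let $s$ be a symmetric polymorphism of arity $|\Omega|$, and let $f(v)$ be $s$ applied to all the values $\alpha(v,\omega)$. Applying $s$ to the tuples $\alpha(C,\omega)$ gives a tuple in the relation of $C$. Its $i$-th entry is $f(v_i)$, because $\omega\mapsto\rho_e\omega$ only permutes the arguments. So $f$ satisfies every kept constraint. ∎

**Theorem 1.** *Γ admits approximate reuse of tolerant classifiers if and only if it is symmetric. In that case, η-tolerant classifiers give error $O(1/\log(1/\eta))$, with a teacher who merely samples from μ.*

*Proof.* Let Γ be symmetric. Draw $m$ constraints from μ, and let $p\colon X\to\Delta_T$ be the average from Lemma 3. Replace each point $x$ in the constraints by $p(x)$. This gives an instance over $\Delta_T$ on which the identity map has the same defects. By Lemma 5, some $f\colon\Delta_T\to D$ violates a fraction $O(1/\log(1/\eta))$ of it. Find the best $f$ by exhaustive search and output $f\circ p$.

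The output lies in a set of at most $2^{bT}|D|^{|\Delta_T|}$ functions that does not depend on the sample. By Hoeffding's inequality and a union bound,
$$m=O\bigl((bT+|\Delta_T|+\log(1/\zeta))/\varepsilon^2\bigr)$$
draws make all their errors agree with their empirical errors up to $\varepsilon/2$, except with probability ζ. A sufficiently small constant η therefore gives error ε.

Conversely, suppose that Γ has no symmetric polymorphism of arity $N$. Form an instance over $\Delta_N$ as follows. For each $R\in\Gamma$ and each list of $N$ tuples of $R$, impose $R$ on the $k$ empirical marginals of the list. A solution would be a symmetric polymorphism of arity $N$, so the instance is unsatisfiable. The identity map has defect 0 on it. Lemma 2, with constant $r$ and $\eta=1/P(n)$, shows that engines of polynomial cost cannot push the error below a positive constant. ∎

### Convergence

We use two known facts about finite duality [21], [19, Theorem 2.5].

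- If Γ has finite duality, there is a $t$ such that every unsatisfiable instance contains the image, under a map of variables, of an unsatisfiable *tree* with at most $t$ constraints. A tree is an instance whose variable–constraint incidence multigraph is a tree.
- Otherwise, minimal unsatisfiable instances have unbounded diameter. Here two variables are adjacent if they share a constraint.

**Lemma 6.** *If Γ has finite duality, there are $\delta>0$ and $f\colon\Delta\to D$ such that, for every $p$, the map $f\circ p$ satisfies each constraint with $\delta_C(p)\le\delta$. In particular, Γ is symmetric.*

*Proof.* Let $\delta=1/(4kt)$, and choose $N$ so that every distribution is within δ of $\Delta_N$. Let $J$ consist of all constraints over $\Delta_N$ on which the identity has defect at most $2\delta$.

Suppose that $J$ is unsatisfiable, and map an unsatisfiable tree with at most $t$ constraints into it. Each variable of the tree inherits a distribution on values, and each constraint inherits a distribution on tuples. Couple these distributions one edge at a time, so that on each edge the tuple disagrees with the value with probability at most $2\delta$. There are at most $kt$ edges, so with probability at least $1/2$ there is no disagreement. The tree is then satisfiable, a contradiction.

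Let $f$ round to a nearest point of $\Delta_N$ and apply a solution of $J$. Applying $f$ to the empirical distribution of the arguments gives a symmetric polymorphism of any arity. ∎

For the converse we use a construction of Larose, Loten and Tardif [19]. The *chain* $\mathrm{Ch}_N$ has variables $(j,a,a')$ with $0\le j\le N$ and $a,a'\in D$. Variables with $j=0$ are identified if they have the same $a$. Variables with $j=N$ are identified if they have the same $a'$. The constraints form $N$ *links*. Link $y$ consists of all constraints
$$\bigl(R;(j_1,a_1,a_1'),\dots,(j_k,a_k,a_k')\bigr)$$
with $(a_1,\dots,a_k)\in R$, $(a'_1,\dots,a'_k)\in R$ and all $j_i\in\{y-1,y\}$.

For $1\le y\le N$, the *threshold* $h_y$ maps $(j,a,a')$ to $a$ if $j<y$, and to $a'$ otherwise. It satisfies every link other than link $y$.

**Lemma 7 ([19]).** *If Γ does not have finite duality, every $\mathrm{Ch}_N$ is unsatisfiable.*

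*Proof.* Take a minimal unsatisfiable instance with variables $u,u'$ at distance at least $N+2$. Let α satisfy all constraints that avoid $u'$, and let $\alpha'$ satisfy all that avoid $u$. Let $j(v)$ be $\mathrm{dist}(u,v)-1$, clipped to $[0,N]$.

The map $v\mapsto(j(v),\alpha(v),\alpha'(v))$ sends every constraint into a link. This is clear for constraints avoiding both $u$ and $u'$. Those containing $u$ land at $j=0$, where $\alpha'$ is irrelevant. Those containing $u'$ land at $j=N$, where α is irrelevant. So a solution of the chain would solve the instance. ∎

**Theorem 2.** *Γ admits exact reuse of tolerant classifiers if and only if it has finite duality. In that case a constant tolerance and $O(n)$ rounds suffice. Otherwise, engines of polynomial cost have error $\Omega(\eta)$ with η-tolerant classifiers, for any $\eta\ge1/\mathrm{poly}(n)$.*

*Proof.* Let Γ have finite duality, and take δ and $f$ from Lemma 6. The support $S$ of μ has at most $B=|\Gamma|2^{kn}$ constraints. We reweight them as in boosting [12] and in Clarkson's algorithm [6].

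Initially each has weight 1. In round $i$, the teacher samples in proportion to the weights, and the engine of Theorem 1 produces $g_i$ with weighted error at most $\delta/4$. The teacher then doubles the weights of the constraints violated by $g_i$. Run $T'=\lceil2\log B/\delta\rceil$ rounds, each with failure probability at most $1/(3T')$.

If no round fails, the final total weight is at most $B(1+\delta/4)^{T'}\le B\,2^{\delta T'/2}\le 2^{\delta T'}$. Hence each constraint of $S$ is violated by at most $\delta T'$ of the $g_i$. Their average $p$ has defect at most δ throughout $S$, and $f\circ p$ is a target.

If Γ does not have finite duality, let $N=\lceil2/\eta\rceil$. The chain $\mathrm{Ch}_N$ is unsatisfiable and has $O(N)$ constraints. The average of its thresholds has all defects at most $1/N$. Lemma 2 gives error $\Omega(\eta)$. ∎

### Classifiers that need correct labels

**Theorem 3.** *If Γ is label-like, it admits exact reuse of consistent classifiers. Otherwise it does not even admit approximate reuse of them.*

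*Proof.* Let $e$ witness that Γ is label-like. Given constraints drawn from μ, label the points in forced positions with their forced values. Every target agrees with these labels, so the classifier returns some $g$ that does too. If there are no labels, let $g$ be constant. Then $e\circ g$ satisfies all the drawn constraints, and it generalizes by the union bound of Theorem 1.

Moreover, an instance is satisfiable unless two forced positions demand different values for one variable. So Γ has finite duality, and the reweighting in Theorem 2 makes the engine exact.

Suppose that Γ is not label-like. Let $J$ have variable set $D$, and let it impose each $R$ on every tuple of $Q_1^R\times\dots\times Q_k^R$. Then $J$ is unsatisfiable. Use the construction preceding Lemma 1 with all $\lambda_C$ and $p(v)$ uniform.

For every point $x$ and every label $a\ne\beta(x)$, we have $\Pr[h(x)\ne a]\ge1/K$. Indeed, $h(x)=\beta(x)$ in a forced position. In any other position, some tuple of the relation avoids $a$. Outside the copies, $h(x)$ is uniform.

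Given ν, call $x$ *exceptional* if it carries a label other than $\beta(x)$. If there are at most $kKn$ exceptional points, the default returns β, changed to such a label at each of them. This answer is correct whenever ν agrees with $h$. If there are more, the default returns β. The exceptional points then meet at least $Kn$ independent groups, so ν agrees with $h$ with probability at most $(1-1/K)^{Kn}\le e^{-n}$.

The classifier has size $O(n^2)$, and Lemma 1 bounds the error below by a constant. ∎

## 4 Sample Spaces of Synthesis Problems

We now locate some familiar sample spaces in the classification.

### 4.1 Program Verification

For invariants, $D=\{0,1\}$. Positive and negative examples form a label-like language. The *ICE* sample space [13] adds implications $g(x)\to g(y)$. The *Horn-ICE* sample space [10], taken here with two premises, also has $g(x)\wedge g(x')\to g(y)$. Both are symmetric, since conjunction preserves them. Neither has finite duality, because of long chains of implications. They differ sharply in the accuracy they demand.

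**Corollary 1.** *For small fixed η, the best error achievable at polynomial cost from η-tolerant classifiers is $\Theta(\eta)$ for ICE and $\Theta(1/\log(1/\eta))$ for Horn-ICE. The overhead for ICE is also polynomial in $1/\eta$.*

*Proof.* For ICE, take $p$ from Lemma 3, with mean defect at most $12\eta$. Output 1 at $x$ if $p(x)(1)>\theta$. For θ uniform in $(0,1)$, a constraint is violated with probability at most twice its defect. So the best of the $T$ distinct thresholds has empirical error at most $24\eta$, and $O(b/\eta^4)$ draws give error at most $25\eta$. The lower bound is in Theorem 2.

For Horn-ICE, the upper bound is in Theorem 1. For the lower bound we use the standard doubling instance (compare [15]). Let $\ell=\lceil\log(2/\eta)\rceil$. Require $v_0=1$, $v_\ell=0$, and $v_i\wedge v_i\to v_{i+1}$ for $i<\ell$. These $\ell+2$ constraints are unsatisfiable.

Let $p(v_i)(0)=2^{i-\ell}$. The constraint $v_0=1$ has defect $2^{-\ell}$, and the others have defect 0. For the $i$-th clause, give mass $2^{i-\ell}$ to each of $(0,1,0)$ and $(1,0,0)$, and the rest to $(1,1,1)$. Now apply Lemma 2. ∎

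### 4.2 Program Synthesis

The following languages have finite duality but are not label-like. For them, tolerant classifiers give convergence and consistent classifiers do not.

- *Sets of allowed outputs*, with $|D|\ge3$. At most $|D|$ constraints witness any conflict.
- *Positive examples with mutual exclusions* $\neg(g(x)\wedge g(y))$. Three constraints witness any conflict.
- *Ranking constraints* $g(x)>g(y)$, over a fixed range of at least three values. A walk of $|D|$ constraints witnesses any conflict.

In contrast, no language containing $g(x)\ne g(y)$ is symmetric, because a binary polymorphism must satisfy $s(a,a')\ne s(a',a)$ for $a\ne a'$. A solver for general logical specifications therefore cannot be built around a black-box classifier, even approximately.

## 5 Variations and Limitations

### 5.1 Opening the Black Box

The boundary of Theorem 2 persists when the learner knows $H$, and even when it sees the whole specification. In *circuit synthesis* for Γ, the input is a circuit φ describing the constraints $\{C:\exists w\,\varphi(C,w)\}$, together with a number $s$ in unary. It is promised that some circuit of size $s$ satisfies all these constraints. The task is to find a circuit of any size that does.

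**Theorem 4.** *If Γ has finite duality, then*

*(a) every class $H$ has a deterministic learner that reaches a target after $O(\log|H|)$ counterexamples, for every realized specification and every choice of counterexamples; and*

*(b) circuit synthesis is solvable in randomized polynomial time with a SAT oracle.*

*Otherwise, there are classes $H$ of every size on which every deterministic learner needs $|H|-1$ counterexamples, and (b) fails unless the polynomial hierarchy collapses.*

*Proof.* Part (a) is the usual halving argument (see [17] for its history). Let $t$ be as in Definition 5. Call a constraint *light* if less than a $1/t$ fraction of the surviving members of $H$ violate it. Any $t$ light constraints have a common solution, so all of them do. Propose such a solution. Each counterexample then eliminates at least a $1/t$ fraction of the survivors.

For (b), run the engine of Theorem 2, treating each pair $(C,w)$ accepted by φ as a separate constraint. A SAT oracle finds a best-fitting circuit of size $s$ for any labelled sample, which implements the classifier. It also generates NP witnesses uniformly in randomized polynomial time [3]. This implements the teacher, who draws triples $(C,w,i)$ with $i$ between 1 and the current weight of $(C,w)$. All hypotheses are circuits of polynomial size.

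Now suppose that Γ does not have finite duality, and let $H$ consist of the thresholds of $\mathrm{Ch}_N$. By Lemma 7, every hypothesis can be refuted from some link. After $N-1$ such replies, some link $y$ is unused. All the replies are valid for the specification made of the other links, which $h_y$ satisfies.

Finally, take a formula $\exists y\,\forall w\,\psi(y,w)$, where $y$ ranges over $\{1,\dots,N\}$ in binary. As in [11], we arrange the candidates $y$ along a path. The specification contains link $y$ whenever $\exists w\,\neg\psi(y,w)$. If the formula is true, some threshold satisfies the specification, and thresholds have small circuits. If it is false, the specification is the whole chain and is unsatisfiable.

So we can decide the formula by running a synthesis algorithm for its time bound and checking its answer with one SAT call. Thus (b) would give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, which collapses the hierarchy by the relativized Karp–Lipton theorem. ∎

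The obstacle in Theorem 3 also occurs for a natural class. Linear programming fits halfspaces to correct labels in polynomial time. We use the random-SAT assumption of Daniely and Shalev-Shwartz [9]: for every $c$ there is a $d$ such that no randomized polynomial-time algorithm, given a $d$-CNF with $n$ variables and $n^c$ clauses, accepts all satisfiable formulas and rejects all but a vanishing fraction of all formulas, each with probability at least $3/4$.

**Theorem 5.** *Under this assumption, no algorithm learns halfspaces over $\mathbb Z^{n+1}$ from independently drawn ICE constraints, to error ε, in time polynomial in $1/\varepsilon$ and the length of a constraint. This holds even if it may output arbitrary circuits.*

*Proof.* Consider a clause on variables $i_1,\dots,i_d$, and let $u=\sum_j2^{j-1}\mathbf e_{i_j}$, where the $\mathbf e_i$ are unit vectors. An assignment $\alpha\in\{0,1\}^n$ satisfies the clause exactly when $\alpha\cdot u\ne\theta$, for a number $0\le\theta<2^d$ determined by the signs.

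Associate three constraints with the clause: the positive example $(u,0)$, the negative example $(u,2^d)$, and the implication from $(u,\theta)$ to $(u,\theta+1)$. Let μ be uniform on all these constraints. If α satisfies the formula, the halfspace $\{(u,\theta):\alpha\cdot u\ge\theta\}$ has error 0.

Run the supposed algorithm twice with $\varepsilon=2^{-d}/5$, and accept if either output has error at most ε. Satisfiable formulas are accepted with probability at least $8/9$.

There is a $c$, independent of $d$, such that for large $n$ the algorithm draws at most $n^{c-1}$ constraints. In a random formula, all but a vanishing fraction of the clauses are therefore independent of its output. For every $u$, any fixed hypothesis violates the positive example, the negative example, or the implication for some θ. So each unseen clause contributes a violation with probability at least $2^{-d}$. With probability $1-o(1)$ both errors are at least $2^{-d}/4$, and we reject. This contradicts the assumption. ∎

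### 5.2 Limitations

The classification covers finite output sets and constraints of bounded arity. It includes predicates on arbitrarily large state spaces, but not functions with unbounded integer outputs. The lower bounds of Theorems 1 and 3 concern black-box reuse, and particular classes may have special-purpose learners. A hypothesis with small error is not yet a proof of correctness. Finally, our convergent engine uses a teacher who reweights constraints. We do not know whether uniformly random counterexamples would suffice for every language with finite duality.

## 6 Conclusions

Whether classifiers can be reused for synthesis is a property of the sample space, and we have characterized it for all finite constraint languages over finite output sets. Without noise tolerance, nothing beyond labelled examples can be handled. With it, small error is attainable exactly for symmetric languages, and convergence at polynomial cost exactly for languages with finite duality. Unless the polynomial hierarchy collapses, full access to the specification and a SAT solver does not move this last boundary.
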